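# Distributed Robust Learning under Arbitrary Outlier Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from many sources, the damage done by outliers depends on their location as well as their number. We determine the minimax rate of robust learning, up to a polylogarithmic factor, for *every* family of admissible outlier locations. A linear program assigns to each family an effective outlier fraction $\lambda_d$. For mean estimation in $\mathbb R^d$ with bounded covariance, the minimax error, truncated at one, is $\min\{1,\sqrt{\lambda_d}\}$ up to a power of the logarithm of the sample size. Consistent estimation is possible if and only if $\lambda_d\to0$. The rate is attained by running an ordinary learner on overlapping subsets and taking a weighted vote. The main work is the lower bound, which rests on a new restriction theorem for spread measures with parameter close to one. The same rate holds for principal component analysis and linear regression.

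## 1 Introduction

Robust statistics usually describes contamination by one number, the fraction of outliers. In distributed data this discards useful information. A machine, a user or a period of time can fail as a unit. Such units have different sizes and may overlap.

Feng, Xu and Mannor [1] showed how much location can matter. Their Distributed Robust Learning (DRL) framework runs a base method on disjoint blocks and returns the geometric median of the results. If the base method has breakdown point $\lambda^*$, DRL tolerates a fraction $\lambda^*/2$ of outliers in the worst placement, $\lambda^*$ in the uniform placement, and nearly $(1+\lambda^*)/2$ in a favorable one. This raises two questions. Given the placements that can occur, what is the best possible accuracy? And can a divide-and-fuse method always attain it?

We answer both, with no assumption of symmetry, independence or hierarchy on the placements. With $N$ samples, every family of placements behaves like a single outlier fraction $\lambda_d$, up to $\operatorname{polylog}N$. Divide-and-fuse is always near-optimal, provided its subsets may overlap.

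The upper bound is a union bound. The lower bound says that this union bound can never be substantially improved. To prove it, we must turn a solution of a linear program into two exactly i.i.d. data sets that differ only in admissible locations.

Our results are information-theoretic. The estimator may use exponentially many subsets, and we have not optimized the power of the logarithm.

### 1.1 Related Works

Optimal rates are known for particular contamination models. For a bounded fraction of outliers, see [2]. Corrupted batches and Byzantine machines are studied in [3, 4]. The closest statistical work is by Aliakbarpour, Braverman, Liu and Yin [5]. They combine corrupted machines with outliers on the remaining machines, and give an efficient algorithm with a near-optimal rate. Chaudhuri, Li and Courtade [6] treat independent corruptions with unequal probabilities. General families of corruptible sets are standard in cryptography [7], but we know of no earlier minimax rate for them. Our fusion rule adapts the median selection of Nemirovski and Yudin [8].

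The linear program is Talagrand's fractional expectation threshold [9]. The Kahn–Kalai theorems [10, 11] multiply its parameter by a logarithm. They are therefore vacuous when applied directly to our parameter $e^{-\lambda}$, which is close to one.

We borrow four ideas. Lemma 3 adapts the signed kernel of Li [12]; see also [13]. Lemma 4 uses duality and sampling as in dense model theorems [14]. Lemma 6 uses the minimal fragments of Park and Pham [11]. Lemma 8 uses conditioning to remove correlations, as in [15].

## 2 Preliminaries

### 2.1 Problem Setup

An *outlier structure* is a nonempty family $\mathcal A$ of subsets of $[N]$ that is *down-closed*, meaning closed under taking subsets. The learner knows $\mathcal A$. Clean samples $x_1,\dots,x_N$ are drawn i.i.d. An adversary inspects them, chooses $S\in\mathcal A$, and replaces the samples indexed by $S$ arbitrarily.

Let $R_d(\mathcal A)$ be the infimum of the radii $r$ for which some estimator is within Euclidean distance $r$ of the mean with probability at least $0.9$. This must hold for every adversary and every distribution on $\mathbb R^d$ with covariance at most $I$. Estimators may be randomized.

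Two competing explanations of the same data can disagree on a member of the down-closed family
$$\mathcal B=\{S\cup S':S,S'\in\mathcal A\}.$$

Throughout, $c$ and $C$ are positive absolute constants. We put $\ell=\lceil C_0\ln(2N)\rceil$ for a sufficiently large absolute constant $C_0$. A random set *of density $q$* contains each element independently with probability $q$.

### 2.2 The Effective Outlier Fraction

**Definition 1.** For $d>0$, the *effective outlier fraction* $\lambda_d=\lambda_d(\mathcal A)$ is the supremum of all $\lambda\ge0$ for which some random $B\in\mathcal B$ satisfies
$$\mathbb P(B\cap A=\emptyset)\le e^{d-\lambda|A|}\qquad\text{for all }A\subseteq[N].\tag{1}$$
A random set satisfying (1) with $d=0$ is called *$\lambda$-hitting*.

In the language of [9], the complement of a $\lambda$-hitting set is $e^{-\lambda}$-spread. Note that $\lambda_d\ge d/N$.

**Lemma 1 (Duality).** *If $\lambda>\lambda_d$, there are weights $w(A)\ge0$ with*
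$$\sum_{A:A\cap B=\emptyset}w(A)\ge1\quad\text{for all }B\in\mathcal B,\qquad\sum_Aw(A)e^{d-\lambda|A|}<1.$$
*Moreover, $\lambda_{td}\le t\lambda_d$ for $t\ge1$.*

*Proof.* Maximize the total mass of a nonnegative measure on $\mathcal B$ subject to the inequalities (1). The optimum is below one, and $w$ is an optimal dual solution. The last claim follows from $\min\{1,e^{td-\lambda|A|}\}\le e^{d-\lambda|A|/t}$. ∎

## 3 Distributed Robust Learning with Overlapping Subsets

### 3.1 The Framework

The parameter may lie in any metric space. The base learner need not be robust.

**Algorithm 1.** The inputs are the data, the structure $\mathcal A$, weights $w$ and a radius $r$.

1. *Division.* For each $A$ with $w(A)>0$, run the base learner on the samples in $A$, obtaining $\hat\theta_A$.
2. *Fusion.* Return any $\theta$ for which some $S\in\mathcal A$ satisfies
$$\sum\{w(A):A\cap S=\emptyset,\ \operatorname{dist}(\hat\theta_A,\theta)>r\}<1/2.$$
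If there is none, return an arbitrary point.

**Theorem 1 (Generic Guarantee).** *Suppose that on clean data $\mathbb P(\operatorname{dist}(\hat\theta_A,\theta^\star)>r)\le e^{m-\lambda|A|}$ for every $A$, where $\lambda>\lambda_{m+3}$. With the weights of Lemma 1 for $d=m+3$, Algorithm 1 has error at most $2r$ with probability at least $0.9$.*

*Proof.* On the clean data, the sets with inaccurate estimates have expected total weight below $e^{-3}<1/20$. With probability at least $0.9$, their weight is below $1/2$. Then $\theta^\star$ is feasible, with the true outlier set $S$.

Let $(\theta,S')$ be any feasible pair. The sets avoiding $S\cup S'$ have total weight at least one. For one of them, $\hat\theta_A$ is therefore within $r$ of both $\theta$ and $\theta^\star$. ∎

**Corollary 1.** *Suppose $\lambda_d\le1/14$. The means of any $9^d$ given functions of variance at most one can be estimated simultaneously to within $43\sqrt{\lambda_d}$, with probability at least $0.9$.*

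*Proof.* Put $\lambda=7\lambda_d>\lambda_{3d+3}$. On $A$, take the median of the means of $k=\lfloor|A|/n\rfloor$ blocks of size $n=\lfloor1/(2\lambda)\rfloor$. A block mean errs by more than $8\sqrt\lambda\ge4/\sqrt n$ with probability at most $1/16$. The median does so with probability at most $2^{-k}\le2e^{-\lambda|A|}$. Since $2\cdot9^d\le e^{3d}$, Theorem 1 applies in the supremum metric. ∎

### 3.2 Main Results: Optimality for Every Structure

**Theorem 2 (Minimax Rate).** *For all $N$, $d$ and $\mathcal A$, with $\bar\lambda=\min\{1,\lambda_d(\mathcal A)\}$,*
$$c\max\left\{\bar\lambda,\ \frac{\sqrt{\bar\lambda}}{\ell^{52}}\right\}\ \le\ \min\{1,R_d(\mathcal A)\}\ \le\ C\sqrt{\bar\lambda}.$$
*In particular, along any sequence of problems, $R_d\to0$ if and only if $\lambda_d\to0$.*

**Remark 1 (The setting of DRL).** Let $k$ machines hold $n$ samples each. Up to $\gamma k$ machines fail entirely, and each other machine has up to $\varepsilon n$ outliers. Assume these numbers are integers and $\gamma,\varepsilon\le1/4$. Then
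$$\varepsilon+\gamma/n+d/N\ \le\ \lambda_d\ \le\ 4\varepsilon+32\gamma/n+64d/N.$$
For the first inequality, choose the failed machines and the outliers uniformly. For the second, average (1) over sets $A$ made of $\lceil n/8\rceil$ random samples from each of $\lceil k/8\rceil$ random machines. Such a set avoids any fixed $B\in\mathcal B$ with probability at least $\exp(-4\gamma\lceil k/8\rceil-4\varepsilon|A|)$. The resulting rate agrees with [5].

**Remark 2 (Why the usual lower bound fails).** The standard argument couples two distributions independently at each sample. It needs a random set of some density $q$ to lie in $\mathcal B$. Suppose the samples come in triples, with at most one outlier in each. Then $q=O(N^{-1/3})$, so that argument gives a vanishing bound. Yet choosing two random samples per triple shows $\lambda_d\ge\ln3$. By Theorem 2, the error does not vanish at all.

The lower bound comes from a dependent coupling. Let $\nu_{\pi,\beta}$ be the law on $\{-1,0,1\}$ that gives mass $\pi(1\pm\beta)/2$ to $\pm1$.

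**Theorem 3 (Coupling).** *Let a down-closed family $\mathcal B$ on at most $N$ elements support a $\lambda$-hitting set, where $0<\lambda\le1$. Suppose that either*

1. *$\pi=1$ and $0\le\beta\le\lambda/3$, or*
2. *$\pi=\lambda$ and $0\le\beta\le\ell^{-52}/3$.*

*Then an i.i.d. $\nu_{\pi,\beta}$ vector $\xi$ and an i.i.d. $\nu_{\pi,-\beta}$ vector $\xi'$ can be coupled so that $\{i:\xi_i\ne\xi'_i\}\in\mathcal B$ with probability at least $2/3$.*

We prove Theorem 3 in Section 4. To apply it, set $\lambda=\bar\lambda/4$ and choose
$$(\pi,\beta)=(1,\lambda/20)\quad\text{or}\quad(\pi,\beta)=(\lambda,\ell^{-52}/20).\tag{2}$$
Let $g\in\mathbb R^d$ be a random vector with $\langle\sigma,g\rangle\ne0$ almost surely for every $\sigma\in\{\pm1\}^d$. Let $P_\sigma$ be the law of $(g,z)$, where $z=\xi\operatorname{sign}\langle\sigma,g\rangle$ and $\xi\sim\nu_{\pi,\beta}$ is independent of $g$.

**Lemma 2 (Reduction).** *Let the clean samples be obtained by applying a fixed, possibly randomized, map to samples from $P_\sigma$. Suppose their parameters satisfy $\operatorname{dist}(\theta_\sigma,\theta_{\sigma'})>2r$ whenever $\sigma$ and $\sigma'$ differ in at least $d/10$ coordinates. Then every estimator errs by more than $r$ with probability at least $1/8$, for some $\sigma$ and some adversary.*

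*Proof.* Take $B$ satisfying (1) with rate $2\lambda$. Let $A_0$ be maximal with $\mathbb P(B\cap A_0=\emptyset)\ge e^{-\lambda|A_0|}$. Then $|A_0|\le d/\lambda$. By maximality, $B$ conditioned on avoiding $A_0$ is $\lambda$-hitting on $V=[N]\setminus A_0$.

Draw $\sigma$ uniformly and draw the samples in $A_0$ from $P_\sigma$. Then draw $\sigma'$ from the posterior given these samples. The relative entropy of $P_\sigma$ from its version with $\beta=0$ is at most $\pi\beta^2$. So these samples carry at most $|A_0|\pi\beta^2\le d/400$ nats of information about $\sigma$. By Pinsker's inequality, the posterior means $m_j$ of the coordinates satisfy $\sum_j\mathbb Em_j^2\le d/200$. Since $\mathbb P(\sigma_j\ne\sigma'_j)=(1-\mathbb Em_j^2)/2$, the expected Hamming distance is at least $0.49d$. The distance is therefore at least $d/10$ with probability at least $0.43$.

On $V$, draw common vectors $g_i$ and, independently of everything else, the coupling $(\xi,\xi')$ of Theorem 3. Where $\langle\sigma,g_i\rangle$ and $\langle\sigma',g_i\rangle$ have opposite signs, put
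$$z_i=\xi_i\operatorname{sign}\langle\sigma,g_i\rangle,\qquad z'_i=\xi'_i\operatorname{sign}\langle\sigma,g_i\rangle.$$
Elsewhere, use one fresh draw from $\nu_{\pi,\beta}$ for both samples. The first data set is i.i.d. $P_\sigma$ given $\sigma$, and the second is i.i.d. $P_{\sigma'}$ given $\sigma'$.

With probability at least $0.43\cdot2/3>1/4$, the parameters are more than $2r$ apart and the data sets differ only on some $S\cup S'$ with $S,S'\in\mathcal A$. Each of two adversaries draws the other data set from its conditional law. The first copies it on $S$, and the second copies it on $S'\setminus S$. They then present identical data, so the two error probabilities sum to at least $1/4$. ∎

*Proof of Theorem 2.* For the upper bound we may assume $\lambda_d\le1/14$. Apply Corollary 1 to the functions $\langle v,\cdot\rangle$, with $v$ in a $1/4$-net of the unit sphere of size at most $9^d$. Return the vector that fits these estimates best in supremum norm.

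For the lower bound, take $g$ uniform on $\{\pm\sqrt d\,e_j:j\le d\}$ and $x=zg/\sqrt\pi$. Then $\mathbb Exx^\top=I$ and $\mathbb Ex=\beta\sqrt\pi\,\sigma/\sqrt d$. Lemma 2 gives $R_d\ge\beta\sqrt\pi/4$ for both choices in (2). ∎

## 4 Proof of the Coupling Theorem

### 4.1 A Signed Coupling

**Lemma 3.** *Let $\mathcal B$ be down-closed, and let a random $B\in\mathcal B$ satisfy $\mathbb P(B\cap U=\emptyset)\le Me^{-\kappa|U|}$ for all $U$. If $0\le\beta\le\tanh(\kappa/2)$, then i.i.d. sign vectors with means $\beta$ and $-\beta$ can be coupled to differ on a member of $\mathcal B$ with probability at least $2-M^2$.*

*Proof.* Decrease $\kappa$ so that $\beta=\tanh(\kappa/2)$. View the vectors as random sets $x$ and $y$ of densities $p=(1-\beta)/2$ and $q=1-p$, so that $q/p=e^\kappa$. Suppose families $\mathcal X$ and $\mathcal Y$, of probabilities $a$ and $b$, contain no pair with $x\triangle y\in\mathcal B$. By max-flow min-cut, it suffices to prove $a+b-1\le M^2-1$.

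Fix a coordinate $i$. Replace each $x\in\mathcal X$ by $x\setminus\{i\}$ unless that set is already in $\mathcal X$. Likewise replace each $y\in\mathcal Y$ by $y\cup\{i\}$ unless it is already in $\mathcal Y$. Neither probability decreases. If two new sets agree at $i$, then one of them was in its old family together with its neighbor in direction $i$. It follows that every new symmetric difference contains an old one.

By repeating this step, we may assume that $\mathcal X$ is down-closed. Then $y\setminus x\notin\mathcal B$ for all pairs, since $x\cap y\in\mathcal X$.

Define a signed measure on pairs of bits by
$$K(0,0)=K(1,1)=q,\qquad K(1,0)=p-q,\qquad K(0,1)=0.$$
Its marginals are Bernoulli$(p)$ and Bernoulli$(q)$. The product of the two standardized bits has integral $(q-pq)/(pq)=e^\kappa$.

Fix $B\in\mathcal B$. Use $K$ on the coordinates outside $B$ and the independent coupling on $B$. The product measure is supported on pairs with $y\setminus x\subseteq B$, so $\mathcal X\times\mathcal Y$ has measure zero. Expanding $f=1_{\mathcal X}$ and $f'=1_{\mathcal Y}$ in their orthonormal product bases gives
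$$0=ab+\sum_{U\ne\emptyset,\ U\cap B=\emptyset}e^{\kappa|U|}\hat f(U)\hat f'(U).$$
Average over $B$ and apply Cauchy–Schwarz to obtain $ab\le M\sqrt{a(1-a)b(1-b)}$. Thus $ab\le M^2(1-a)(1-b)$, and
$$a+b-1=ab-(1-a)(1-b)\le M^2-1.\qquad∎$$

Taking $M=1$ proves case 1 of Theorem 3. For case 2, we show that restricting to a sparse random set raises the hitting rate from $\lambda$ to $1/\operatorname{polylog}N$.

**Theorem 4 (Restriction).** *Let a down-closed family $\mathcal B$ on $[N]$ support a $\lambda$-hitting set, where $0<\lambda\le1$. Let $Y$ be a random set of density $\lambda$. With probability at least $3/4$ over $Y$, there is a random $D\in\mathcal B$ with $D\subseteq Y$ and*
$$\mathbb P(D\cap U=\emptyset)\le1.01\,e^{-|U|/\ell^{52}}\qquad\text{for all }U\subseteq Y.$$

Case 2 follows by using $Y$ as the common support of $\xi$ and $\xi'$, and coupling their signs by Lemma 3. The success probability is at least $\frac34(2-1.01^2)>\frac23$.

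It remains to prove Theorem 4. Its inequality is trivial for $|U|\le\ell^{51}$, so Markov's inequality settles the case $\lambda N<\ell^{15}$. If $\lambda>\ell^{-36}$, intersect the given hitting set with $Y$. We therefore assume $\ell^{15}/N\le\lambda\le\ell^{-36}$, which also makes $N$ large. Put
$$\eta=\frac\lambda{\ell^2},\qquad\rho=\frac\lambda{4\ell^7},\qquad\tau=\frac\lambda{\ell^{11}},\qquad s=\lceil\lambda\ell N\rceil.$$

We first put nearly uniform weights on one member of $\mathcal B$. We use them to find, inside a random set, a member that meets many *fixed* sets. Finally we handle sets $U$ that depend on the random set.

### 4.2 Nearly Uniform Weights

**Lemma 4.** *Let a finite list of sets $A\subseteq[N]$ have prices $c(A)\ge1$ with $\sum e^{-c(A)}\le1$. There is a nonnegative measure $a$, supported on a member of $\mathcal B$, such that every listed set satisfies*
$$\eta|A|-c(A)\le a(A)\le4\eta|A|+c(A).$$

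*Proof.* Suppose that $B$ supports no such measure. By Farkas' lemma there are $y_A,z_A\ge0$, of total sum one, such that the functions $f=\sum y_A1_A$ and $h=\sum z_A1_A$ satisfy $f\ge h$ on $B$ and
$$1\le\Gamma:=\sum_A(y_A+z_A)c(A)<\eta\sum_i(h_i-4f_i).$$
Indices with $h_i\le1/(2N)$ contribute at most $\Gamma/2$ to the right side. Hence, for one of $O(\ln N)$ dyadic values $\sigma\le1$, the set $E=\{i:\sigma<h_i\le2\sigma,\ 4f_i<h_i\}$ satisfies $\Gamma\le O(\ln N)\,\eta\sigma|E|$.

Draw $m=\lceil C\ln(2N)/\sigma\rceil$ sets from the distribution $(y,z)$, recording for each whether it is of type $y$ or $z$. Let $\hat f$ and $\hat h$ be the empirical versions of $f$ and $h$. By Chernoff's and Markov's inequalities, some such sequence has total price at most $2m\Gamma$ and satisfies, for all $i$,
$$|\hat f_i-f_i|\le(f_i+\sigma)/20,\qquad|\hat h_i-h_i|\le(h_i+\sigma)/20.$$
The set $\hat E=\{i:\hat h_i>0.9\sigma,\ \hat f_i<0.6\sigma\}$ contains $E$. On $\hat E$ we have $h>0.8\sigma>f$, so $\hat E$ avoids $B$. The total price is at most $O(\ln^2N)\,\eta|\hat E|\le\lambda|\hat E|/4$.

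The sequence determines $\sigma$, through its length, and hence determines $\hat E$. By a union bound, a $\lambda$-hitting set admits such a sequence with probability at most
$$\sum_{m\ge1}\Big(2\sum_Ae^{-4c(A)}\Big)^m\le\sum_{m\ge1}(2e^{-3})^m<1.\qquad∎$$

### 4.3 Finding a Pattern Inside a Random Set

Call a family $\mathcal G$ *sparse* if $\sum_{A\in\mathcal G}e^{-\tau|A|}\le1/N$. Its members satisfy $\tau|A|\ge1$. Given $\mathcal G$, call a set $F$ *anchored* if it is covered by a subfamily $\mathcal H\subseteq\mathcal G$ with $\rho\sum_{A\in\mathcal H}|A|\le\ell|F|$.

**Lemma 5.** *Let $\mathcal G$ be sparse, and let $\mathcal U$ be a family of nonempty sets with $\sum_{U\in\mathcal U}(2\eta)^{|U|}\le1$. There is an $F_0\in\mathcal B$ such that:*

1. *$|F_0\cap A|\ge\rho|A|$ for all $A\in\mathcal G$;*
2. *no anchored $F\subseteq F_0$ contains a $U\in\mathcal U$ with $|U|>|F|/2$.*

*Proof.* For $1\le u\le N$, define
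$$\Phi_u(F)=\sum_{U\in\mathcal U,\,|U|=u}\eta^{|U\setminus F|},\qquad H_u(F)=\Big\{i:\Phi_u(F\cup\{i\})>\Big(1+\frac1{10\ell^2}\Big)\Phi_u(F)\Big\}.$$
We have $\Phi_u(\emptyset)\le2^{-u}$, and adding one point multiplies $\Phi_u$ by at most $1/\eta\le N$. The increments over all $i$ sum to at most $u\Phi_u(F)/\eta$. Hence $|H_u(F)|\le10\ell^2u/\eta$.

Apply Lemma 4 to the following list:

- each $A\in\mathcal G$, at price $\tau|A|$;
- each singleton, at price $\ell$;
- each $H_u(F)$ with $|F|\le\ell^2u$, at price $\ell^3u$.

The prices are admissible, since $1/N+Ne^{-\ell}+\sum_u(N+1)^{\ell^2u}e^{-\ell^3u}\le1$. For the listed sets, the measure $a'=a/\ell^5$ satisfies
$$a'(\{i\})\le0.1,\qquad3\rho|A|\le a'(A)\le20\rho|A|,\qquad a'(H_u(F))\le2u/\ell^2.$$
Run a Poisson process with intensity $a'$ for unit time, and let $F_0\in\mathcal B$ be the set of points that arrive. For $A\in\mathcal G$, the count $|F_0\cap A|$ is a sum of independent indicators with mean at least $2\rho|A|$. So property 1 fails with probability at most $\sum_Ae^{-\rho|A|/4}\le1/N$.

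If property 2 fails with $|U|=u$, then $U\subseteq F_0\cap\bigcup\mathcal H$ for a nonempty $\mathcal H$ with $\rho\sum_{A\in\mathcal H}|A|\le2\ell u$. This forces $u\ge\rho/(2\ell\tau)=\ell^3/8$. The number of such $\mathcal H$ is at most
$$e^{2\ell u\tau/\rho}\prod_{A\in\mathcal G}(1+e^{-\tau|A|})\le2e^{8u/\ell^3}.$$

Fix $u$ and $\mathcal H$, and consider only the arrivals in $\bigcup\mathcal H$. Their number has mean at most $40\ell u$, so it exceeds $\ell^2u$ with probability at most $e^{-u}$. Call an arrival *heavy* if it lies in $H_u(F)$, where $F$ is the set of earlier arrivals. During the first $\ell^2u$ arrivals, heavy ones occur at conditional rate at most $2u/\ell^2$. Thus at least $u/\ell$ of them occur with probability at most $(2e/\ell)^{u/\ell}\le e^{-u/\ell}$.

Outside these two events,
$$\Phi_u\Big(F_0\cap\bigcup\mathcal H\Big)\le2^{-u}e^{u/10}N^{u/\ell}<1,$$
so this set contains no member of $\mathcal U$ of size $u$. Finally, $\sum_{u\ge\ell^3/8}4e^{8u/\ell^3-u/\ell}<1/2$. Both properties therefore hold with positive probability. ∎

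**Lemma 6.** *Let $\mathcal G$ be sparse. With probability at least $0.98$, a sample of $s$ independent uniform points of $[N]$ contains a set $D\in\mathcal B$ with $|D\cap A|\ge\tau|A|$ for all $A\in\mathcal G$.*

*Proof.* Let $L=\lfloor\log_2N\rfloor+1\le\ell/10$, and let $W_1,\dots,W_L$ be independent random sets of density $\lambda$. A Poisson$(s/2)$ number of uniform points forms a random set of density $1-e^{-s/(2N)}\ge L\lambda$. So the sample can be coupled to contain $\bigcup W_t$ with probability at least $0.99$.

A *$t$-state* is a pair $(F,\mathcal O)$, with $F$ anchored and $\mathcal O\subseteq\mathcal G$, such that:

- some $D\subseteq W_1\cup\dots\cup W_t$ has $D\cup F\in\mathcal B$ and $|D\cap A|\ge\rho|A|/\ell$ for all $A\in\mathcal G\setminus\mathcal O$;
- $|F\cap A|\ge(1-(2t+1)/\ell)\rho|A|$ for all $A\in\mathcal O$.

It suffices to find an $L$-state with $F=\emptyset$, since then $\mathcal O=\emptyset$ and $\rho/\ell\ge\tau$.

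*Trimming.* Given any pair $(F,\mathcal O)$, select members of $\mathcal O$ one at a time. Continue while some $A\in\mathcal O$ contains at least $\rho|A|/\ell$ points of $F$ outside the selected sets. Then intersect $F$ with the union of the selected sets. The result is anchored, and each $A\in\mathcal O$ loses fewer than $\rho|A|/\ell$ points.

*Advancing.* A $t$-state $(F',\mathcal O')$ yields a $(t+1)$-state whose first component lies in $F'\setminus W_{t+1}$. To obtain it, remove from $\mathcal O'$ every $A$ with $|F'\cap W_{t+1}\cap A|\ge\rho|A|/\ell$. Then move $F'\cap W_{t+1}$ into $D$, and trim.

*Fragments.* Let $\mathcal F_t$ be the family of first components of $t$-states. It is independent of $W_{t+1}$. For $F\in\mathcal F_t$, choose $F'\in\mathcal F_t$ to minimize $|F'\setminus W_{t+1}|$ subject to $|F'|\le|F|$ and $F'\subseteq F\cup W_{t+1}$. Call $U=F'\setminus W_{t+1}\subseteq F$ the *fragment* of $F$. Let $\mathcal U$ consist of all fragments with $|U|>|F|/2$, over all $t<L$ and $F\in\mathcal F_t$.

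Fix $t$, $\mathcal F_t$, and the sizes $n=|F|$ and $u=|U|$. We count pairs $(W,U)$, where $W$ is the value of $W_{t+1}$, through $Z=W\cup U$. The set $Z$ contains a member of $\mathcal F_t$ of size at most $n$. Let $F''$ be the first one in a fixed order. Then $F''\subseteq F\cup W$ and $F''\setminus W\subseteq U$, so minimality gives $U\subseteq F''$. Each $Z$ therefore arises from at most $2^n$ pairs.

Also $\mathbb P(W_{t+1}=W)\le\lambda^{-u}\,\mathbb P(W_{t+1}=Z)$. So the expected number of these fragments is at most $2^n\lambda^{-u}$. Summing over $t$ and over $u\le n<2u$ gives
$$\mathbb E\sum_{U\in\mathcal U}(2\eta)^{|U|}\le L\sum_{u\ge1}u(8/\ell^2)^u\le0.01.$$

Thus Lemma 5 applies with probability at least $0.99$. Trim $(F_0,\mathcal G)$ to obtain a $0$-state. By property 2, the first component $F$ of any state with $F\subseteq F_0$ has a fragment of size at most $|F|/2$. Advancing the corresponding $F'$ gives a state whose first component lies in that fragment, and hence again in $F_0$. After $L$ steps the first component is empty. ∎

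We next remove the dependence on $\mathcal G$.

**Lemma 7.** *There is a randomized rule that maps an $s$-tuple of points either to a failure symbol $\perp$ or to a set $D\in\mathcal B$ made of points of the tuple. For a uniform tuple, it satisfies $\mathbb P(D=\perp)\le0.04$ and*
$$\mathbb P(D\ne\perp,\ |D\cap A|<\tau|A|)\le N^3e^{-\tau|A|}\qquad\text{for all }A\subseteq[N].\tag{3}$$

*Proof.* Say that $D$ *violates* $A$ if $|D\cap A|<\tau|A|$. By the minimax theorem, it suffices to treat fixed weights $w\ge0$ with $\sum_Aw(A)e^{-\tau|A|}\le N^{-3}$. For these we need a rule with
$$25\,\mathbb P(D=\perp)+\sum_Aw(A)\,\mathbb P(D\ne\perp,\ D\text{ violates }A)\le1.$$

Include each $A$ in $\mathcal G$ independently with probability $\min\{1,4Nw(A)\}$. This family is sparse with probability at least $1-4/N$. A fixed $D$ that violates total weight above $1/2$ violates no member of $\mathcal G$ with probability at most $e^{-2N}$. There are only $2^N$ sets $D$. So for some sparse $\mathcal G$, every $D$ that violates no member of $\mathcal G$ violates total weight at most $1/2$. Lemma 6 now gives a rule for which both terms are at most $1/2$. ∎

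### 4.4 Sets That Depend on the Sample

Let $n=\ell^{34}s\le N$, and let $y$ be uniform in $[N]^n$. We call $j\in[n]$ a *label* and $y_j$ its *position*. Choose a uniform tuple $J=(j_1,\dots,j_s)$ of distinct labels, and apply the rule of Lemma 7 to $y_J$ to obtain $D$. Call $y$ *$b$-bad* if some $U\subseteq[n]$ of size $b$ satisfies
$$\mathbb P\big(D\ne\perp,\ y_j\notin D\text{ for all }j\in U\ \big|\ y\big)>e^{-b/\ell^{50}}.\tag{4}$$

**Lemma 8.** *For $b\ge\ell^{51}$, the probability that $y$ is $b$-bad is at most $e^{-b/\ell^{50}}$.*

The idea is that, inside the small subsample $J$, membership in $U$ looks like independent marking with position-dependent probabilities. By (3), $D$ cannot avoid such marks.

*Proof.* Write $\mathrm K$ for relative entropy and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. We use
$$h^2(P,Q)\le\mathrm K(P\|Q)\le\big(2+\ln\max(P/Q)\big)\,h^2(P,Q).\tag{5}$$
The second inequality follows from $x\ln x-x+1\le(2+\max\{0,\ln x\})(\sqrt x-1)^2$.

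Suppose the claim fails. Put
$$\mu=bs/n\ge\ell^{17},\qquad u=2b/\ell^{50}=2\mu/\ell^{16},\qquad M=\ell^{17}s.$$
Fix a witness $U(y)$ for each bad $y$, and an arbitrary set $U(y)$ of size $b$ otherwise. Call its labels *marked*, and put $z_j=(y_j,1\{j\in U(y)\})$.

Let $I=(i_1,i_2,\dots)$ be a uniform ordering of the labels outside $J$, and let $P$ be the law of $(y,J,D,I)$. Define $Q$ by first conditioning $y$ to be bad and then, given $y$, conditioning on the event in (4). Then $Q\le e^uP$, so $\mathrm K(Q\|P)\le u$. Expectations and entropies below are under $Q$.

Let $F_k=(z_{i_1},\dots,z_{i_k})$ for $0\le k\le M$. For $1\le t\le s$, define three conditional laws given $F_k$ and $z_{j_1},\dots,z_{j_{t-1}}$:

- $\alpha_{k,t}$ is the law of $z_{j_t}$;
- $\zeta_{k,t}$ is the law of $z_{i_{k+1}}$;
- $\omega_{k,t}$ is the law of $z_j$, for a fresh uniform label $j$ outside the *revealed* labels $i_1,\dots,i_k,j_1,\dots,j_{t-1}$.

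A superscript $\circ$ denotes the position marginal, and $\upsilon$ is the uniform law on $[N]$.

*Step 1: labels are nearly uniform.* Under $P$, given $y$, each newly revealed label is uniform among those remaining. Apply the chain rule in the orders $(y,i_{\le k},J)$ and $(y,j_{<t},I)$. Data processing and convexity give
$$\sum_t\mathbb E\,\mathrm K(\alpha_{k,t}\|\omega_{k,t})\le u\ \text{ for each }k,\qquad\sum_{k<M}\mathbb E\,\mathrm K(\zeta_{k,t}\|\omega_{k,t})\le u\ \text{ for each }t.\tag{6}$$

*Step 2: positions are nearly uniform.* Let $X$ count the marks in $J$. Under $P$ it is hypergeometric with mean $\mu$, so
$$\mathbb EX\le u+\ln\mathbb E_Pe^X\le3\mu,\qquad Q(X<\mu/2)\le e^{u-\mu/8}\le1/2.\tag{7}$$
The revealed labels therefore carry at most $bM/(n-s)+3\mu\le3\ell^{17}\mu$ marks on average. A binary string of length at most $N$ with $m$ ones on average has entropy at most $(m+1)\ln(N+1)$. So the revealed marks have entropy at most $\ell^{18}\mu/4$.

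Given the revealed labels and their positions, the other positions have expected relative entropy at most $u$ from the uniform product law. Conditioning also on the revealed marks adds at most their entropy. At least $n/2$ labels remain. Superadditivity with respect to a product law and convexity give
$$\mathbb E\,\mathrm K(\omega^\circ_{k,t}\|\upsilon)\le\frac2n\Big(u+\frac{\ell^{18}\mu}4\Big)\le\frac us.\tag{8}$$

*Step 3: the subsample reveals little about other labels.* The mutual information between $F_M$ and $z_J$ is at most
$$H(\text{marks of }J)+\sum_t\mathbb E\,\mathrm K(\alpha^\circ_{M,t}\|\upsilon)\le\ell\mu/2+2\ell u\le\ell\mu.$$
Here the entropy is bounded using (7), and the sum using (5), (6) and (8). The chain rule for mutual information now gives
$$\sum_{k<M}\mathbb E\,\mathrm K(\zeta_{k,t}\|\zeta_{k,1})\le\ell\mu\quad\text{for each }t.\tag{9}$$

*Step 4: a product approximation.* Let $\varphi_k(i)$ be the probability of a mark at position $i$ under $\zeta_{k,1}$, clipped to $[N^{-2},1-N^{-2}]$. At positions of probability zero, choose it arbitrarily in this interval. Let $r_k$ be the law of a uniform position $i$ marked with probability $\varphi_k(i)$. Both objects depend only on $F_k$. By the triangle inequality,
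$$\begin{aligned}h(\alpha_{k,t},r_k)\le{}&h(\alpha_{k,t},\omega_{k,t})+h(\omega_{k,t},\zeta_{k,t})+h(\zeta_{k,t},\zeta_{k,1})\\&+h(\zeta_{k,1},\omega_{k,1})+h(\omega^\circ_{k,1},\upsilon)+\sqrt2/N.\end{aligned}$$
Square any one of these six terms, take expectations, sum over $t$ and average over $k<M$. By (6), (8), (9) and $s/M=\ell^{-17}$, the result is at most $u$. Since $r_k\ge N^{-3}$, (5) shows that for some $k$,
$$\sum_t\mathbb E\,\mathrm K(\alpha_{k,t}\|r_k)\le36(2+3\ln N)u\le\ell u.$$

Let $Q'$ be the law of $(F_k,z_J,D)$ under $Q$. Define a law $R$ by keeping the law of $F_k$, drawing $z_J$ from $r_k^{\otimes s}$, and applying the rule of Lemma 7 to the positions. Under $Q$, the conditional law of $D$ has expected relative entropy at most $u$ from that rule. Hence
$$\mathrm K(Q'\|R)\le(\ell+1)u\le3\mu/\ell^{15}.\tag{10}$$

*Step 5: a distinguishing event.* Let $E$ be the event that $D\ne\perp$, that $X\ge\mu/2$, and that no marked entry of $z_J$ has its position in $D$. By (7), $Q'(E)\ge1/2$.

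Under $R$, condition on $F_k$. The positions are independent and uniform, so (3) applies. Given the positions and $D$, the marks are independent.

If $(s/N)\sum_i\varphi_k(i)\le\mu/8$, then $X\ge\mu/2$ has probability at most $(e/4)^{\mu/2}\le e^{-\mu/6}$. Otherwise, a dyadic decomposition gives a $\sigma\le1$ such that $A=\{i:\varphi_k(i)\ge\sigma\}$ satisfies
$$\sigma|A|\ge\frac{2N\mu}{\ell s}\ge\frac\mu{\lambda\ell^2}.$$
On $E$, either $|D\cap A|<\tau|A|$, or at least $\tau|A|$ entries lie in $D\cap A$ and all of them are unmarked. This has probability at most $N^3e^{-\tau|A|}+e^{-\sigma\tau|A|}$.

Both cases give $R(E)\le2N^3e^{-\mu/\ell^{13}}$. Therefore
$$\mathrm K(Q'\|R)\ge\tfrac12\ln\frac1{R(E)}-\ln2\ge\frac\mu{4\ell^{13}},$$
which contradicts (10). ∎

*Proof of Theorem 4.* As in Lemma 6, couple $Y$ to lie among the positions of $y$ with probability at least $0.99$. By Markov's inequality, $\mathbb P(D=\perp\mid y)\le1/2$ with probability at least $0.92$. By Lemma 8, $y$ is $b$-bad for some $b\ge\ell^{51}$ with probability at most $Ne^{-\ell}\le0.01$.

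Outside these exceptions, use the law of $D\cap Y$ given $y$ and $D\ne\perp$. For $U\subseteq Y$ with $|U|\ge\ell^{51}$, choose one label for each point of $U$. Since (4) fails for these labels, the probability of avoiding $U$ is at most $2e^{-|U|/\ell^{50}}\le e^{-|U|/\ell^{52}}$. Smaller sets $U$ satisfy the bound trivially. ∎

## 5 Example I: Robust PCA

Consider centered distributions on $\mathbb R^{d+1}$ with $\mathbb E\langle v,x\rangle^4\le40$ for all unit vectors $v$. Assume that the two largest eigenvalues of the covariance differ by at least one. We estimate the projector onto the leading eigenvector in Frobenius norm, with confidence $0.9$.

**Theorem 5.** *For every $\mathcal A$, the minimax error of this problem satisfies the bounds of Theorem 2.*

*Proof.* For the upper bound we may assume that $\lambda_d$ is small. Apply Corollary 1 to the functions $\langle v,x\rangle^2/\sqrt{40}$ over a $1/4$-net, using $\lambda_{d+1}\le2\lambda_d$. The best-fitting symmetric matrix estimates the covariance to within $C\sqrt{\lambda_d}$ in operator norm. By the Davis–Kahan theorem, with eigengap at least one, the error of its leading projector is at most a constant times this.

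For the lower bound, take $g\sim N(0,I_d)$ in Lemma 2. With an independent uniform sign $\epsilon$, put
$$x=\big(\epsilon+z/\pi^{1/4},\ |z|\,g/\pi^{1/4}\big).$$
This vector is centered. By Minkowski's inequality, its fourth moments are at most $(4+\sqrt3)^2<40$. Its covariance is
$$\sqrt\pi\,I+\begin{pmatrix}1&\delta\sigma^\top/\sqrt d\\\delta\sigma/\sqrt d&0\end{pmatrix},\qquad\delta=\beta\sqrt\pi\;\mathbb E|g_1|.$$
The eigengap is at least one, and the leading projector has off-diagonal block $\delta\sigma/\sqrt{d(1+4\delta^2)}$. Lemma 2 therefore applies with $r=c\beta\sqrt\pi$. ∎

## 6 Example II: Robust Regression

Consider pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $\mathbb Exx^\top=I$, $\mathbb E[y\mid x]=\langle\theta^\star,x\rangle$ and $\operatorname{Cov}(yx)\preceq I$. Both covariates and responses may be corrupted.

**Theorem 6.** *For every $\mathcal A$, the minimax Euclidean error for $\theta^\star$ satisfies the bounds of Theorem 2.*

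*Proof.* Since $\theta^\star=\mathbb E[yx]$, the upper bound is that of Theorem 2. For the lower bound, take $g$ uniform on $\{\pm\sqrt d\,e_j\}$ and $(x,y)=(g,z/\sqrt\pi)$. Then $\operatorname{sign}\langle\sigma,g\rangle=\langle\sigma,g\rangle/\sqrt d$. So the model holds with $\theta^\star=\beta\sqrt\pi\,\sigma/\sqrt d$, and $\mathbb E[y^2xx^\top]=I$. Apply Lemma 2. ∎

## 7 Conclusions

For mean estimation, PCA and regression under moment assumptions, one number captures the statistical cost of any outlier structure, up to logarithmic factors. The two sides of its linear program give a divide-and-fuse estimator and an attack that nearly matches it. Three questions remain open: the best power of the logarithm, the analogous characterization for Gaussian samples, and which structures admit efficient algorithms.
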